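# When bias-reduced estimation works: combining selection, treatment and outcome models

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the average treatment effect (ATE) of a target population from a non-probability sample and a survey involves models for selection, treatment and outcome. Bias-reduced estimation fits these models by setting the gradient of the doubly robust (DR) estimator to zero. Its theory assumes that these equations have a root that recovers whichever models are correct. We ask when this is true. Suppose that either the selection and treatment models or the outcome models are correct. We show that the equations always have a root, and never a biased one, if and only if the outcome link is affine and the selection link is unbounded. In particular, no selection link that returns probabilities qualifies. With logistic links, there can be no root with a single covariate. A non-singular root can also estimate an ATE near $-1$ as nearly $+1$ although every model is correct. For binary outcomes, we characterize the two-index weighting models that are free of biased roots. Finally, we continue the logistic links beyond the unit interval and prove that a valid root then always exists. This gives DR Wald intervals without any uniqueness or rank condition on the equations.

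## 1 Introduction

Electronic health records and other non-probability samples are large and inexpensive, but they rarely represent a target population. A designed survey that measures the same covariates can supply the missing information. To estimate the ATE from the two sources, one models selection into the non-probability sample, treatment within it, and the outcome in each arm. The DR estimator is consistent when either the two weighting models (selection and treatment) or the two outcome models are correct and consistently estimated (Dahabreh et al., 2019).

However, the way these models are fitted matters for inference. Kim and Haziza (2014) and Vermeulen and Vansteelandt (2015) proposed choosing nuisance parameters at which the gradient of the DR estimator vanishes, so that their estimation error has no first-order effect. This idea, known as bias-reduced or calibrated estimation, has been developed for high-dimensional confounders (Tan, 2020b; Ghosh and Tan, 2022) and for population means from non-probability samples (Chen et al., 2020; Yang et al., 2020). Du et al. (2024) extended it to the ATE with selection, treatment and outcome models. Their theory takes the existence of a limiting root, an identification condition and a non-singular Jacobian as regularity conditions.

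Existing results on such conditions rest on convexity. When a weight depends on a single linear predictor, its calibration equation is the gradient of a convex loss, and Tan (2020a) gives an exact criterion for a solution. For general DR estimating functions, Ghosh and Tan (2022) assume that each half of the system has at most one solution. Xu and Tan (2022) find that the numbers of equations and parameters do not match for multi-valued treatments, and they modify the estimator to recover convex losses. The last two papers note that nonlinear equations may have no solution or several (Small et al., 2000).

The system of Du et al. (2024) has as many equations as parameters. But each weight is a product of two factors, both shared by the two arms, and the convexity argument is lost. This raises a question that, to our knowledge, has not been studied: with unlimited data, when do these equations have a root, and when can a root be trusted?

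We make three contributions. Firstly, we characterize the links for which a root always exists and every root is unbiased. The usual choices fail for both continuous and binary outcomes. Secondly, we locate the source of biased roots. With logistic outcome models, a weighting model built on two linear predictors avoids them exactly when the weight of one arm depends on a single linear combination of the two. Thirdly, we modify the links so that a valid root always exists, and we give an estimator whose inference needs nothing more from the equations.

Section 2 presents the characterizations and the modified links, and Section 3 describes the estimator. Section 4 gives its asymptotic properties and those of the original equations. Section 5 works through two examples, and Section 6 concludes. Proofs are in the supplementary materials.

## 2 Problem and proposed method

Let $Z_i=(X_i,I_{A,i},I_{B,i},T_i,Y_i)$, $i=1,\dots,N$, be independent and identically distributed. Here $I_A$ and $I_B$ indicate membership of the probability sample $A$ and the non-probability sample $B$. The sampling weight is $d_A=1/P(I_A=1\mid X)$. The covariate vector $X\in\mathbb R^d$ includes an intercept and is observed in both samples. The binary treatment $T$ and the outcome $Y$ are observed in sample $B$.

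### 2.1 Identification

For $t=0,1$, define
$$q_t=P(I_B=1,T=t\mid X),\qquad m_t=E(Y\mid X,T=t,I_B=1).$$
The selection probability is $p=q_1+q_0$, and the treatment probability is $e=q_1/p$. Under the usual consistency, exchangeability and positivity conditions, the ATE is $\theta_0=E(m_1-m_0)$.

Write $\eta=(\alpha,\tau)$, $\mu=(\beta,\gamma)$, $\omega=(\eta,\mu)$ and
$$u=(u_1,u_2,u_3,u_4)=(X^\top\alpha,\ X^\top\tau,\ X^\top\beta,\ X^\top\gamma).$$
The working models for $p,e,m_1,m_0$ are $\pi_B(u_1)$, $\pi_T(u_2)$, $g_1=g(u_3)$ and $g_0=g(u_4)$. For brevity we call $\pi_B,\pi_T,g$ links, although they are inverse links in the usual terminology. A dot denotes their derivative.

**Assumption 1.** *The links are twice continuously differentiable on $\mathbb R$ with positive derivatives. The range of $\pi_T$ is $(0,1)$. The range of $\pi_B$ is $(0,\bar\pi)$, where $1\le\bar\pi\le\infty$.*

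**Assumption 2.**

(a) *$X$ is bounded and $E(XX^\top)$ is non-singular.*

(b) *$q_1$ and $q_0$ are bounded away from zero, and $d_A$ is bounded.*

(c) *$m_1$ and $m_0$ take values in a compact subset of $g(\mathbb R)$, and $E(I_BY^2)<\infty$.*

Assumption 1 is in force throughout. A *population* is any law satisfying Assumption 2, in any dimension $d$. Let $\mathcal P_W$ be the populations in which both weighting models are correct, with true value $\eta_0$. Let $\mathcal P_O$ be those in which both outcome models are correct, with true value $\mu_0$.

### 2.2 Existing estimators

Put $f_1=\pi_B(u_1)\pi_T(u_2)$ and $f_0=\pi_B(u_1)\{1-\pi_T(u_2)\}$. The DR estimator is $\hat\theta(\omega)=N^{-1}\sum_i\psi(Z_i;\omega)$, where
$$\psi=I_Ad_A(g_1-g_0)+\frac{I_BT}{f_1}(Y-g_1)-\frac{I_B(1-T)}{f_0}(Y-g_0).$$
With $r_t=q_t/f_t$ and $\Delta_t=m_t-g_t$, its bias at a fixed $\omega$ is
$$\operatorname{bias}(\omega)=E(b),\qquad b=(r_1-1)\Delta_1-(r_0-1)\Delta_0. \tag{1}$$

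The bias-reduced equations of Du et al. (2024) are $\overline U(\omega)=0$, where $\overline U=\partial_\omega\hat\theta$. A penalty term may be added. The two halves of $\overline U$ are $\overline O=\partial_\mu\hat\theta$, which is solved for $\eta$, and $\overline Q=\partial_\eta\hat\theta$, which is solved for $\mu$. Let $U,O,Q$ be their expectations. Define the positive functions
$$h_B=\frac{\dot\pi_B}{\pi_B}(u_1),\qquad h_1=\frac{\dot\pi_T}{\pi_T}(u_2),\qquad h_0=\frac{\dot\pi_T}{1-\pi_T}(u_2).$$
Then $O=0$ is
$$E\{(r_1-1)\dot g_1X\}=0,\qquad E\{(r_0-1)\dot g_0X\}=0, \tag{2}$$
and $Q=0$ is
$$E\{h_B(r_1\Delta_1-r_0\Delta_0)X\}=0,\qquad E\{(h_1r_1\Delta_1+h_0r_0\Delta_0)X\}=0. \tag{3}$$

A *root* is a solution $\omega\in\mathbb R^{4d}$ of $U(\omega)=0$. It is *biased* if $\operatorname{bias}(\omega)\neq0$. It is *valid* if $r_1=r_0=1$ almost surely or $\Delta_1=\Delta_0=0$ almost surely. A valid root is unbiased.

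**Remark 1.** Suppose instead that $q_1$ and $q_0$ have separate logistic models, an alternative that Du et al. (2024) also consider. Each of the four equations is then, up to sign, the gradient of a strictly convex and coercive function of one parameter vector. Every population in $\mathcal P_W\cup\mathcal P_O$ has exactly one root, and it is valid, whatever $g$ is. The failures below therefore come from sharing parameters between the arms.

### 2.3 Solving for the nuisance parameters

We first ask whether every root can be trusted.

**Theorem 1.** *If $g$ is affine, no population in $\mathcal P_W\cup\mathcal P_O$ has a biased root. If $g$ is not affine, then for every choice of $\pi_B$ and $\pi_T$, some population in $\mathcal P_W\cap\mathcal P_O$ with eight covariates has a biased root.*

The proof is in Section S1.2. Any curvature in $g$, however slight, is enough, and no model needs to be misspecified. We next ask whether there is a root at all.

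**Theorem 2.**

(a) *If $g(\mathbb R)=\mathbb R$, every population in $\mathcal P_W$ has a valid root. Otherwise some population in $\mathcal P_W$ with one covariate has no root.*

(b) *If $\pi_B$ is bounded, some population in $\mathcal P_O$ with two covariates has no root.*

(c) *Every population in $\mathcal P_O$ has a valid root if either*

- *(i) $\pi_B$ is unbounded and $g$ is affine; or*
- *(ii) $\pi_T=\operatorname{expit}$, and $\pi_B(s)\exp(-s)$ is bounded away from zero and infinity.*

The proof is in Section S1.3. Together the two theorems answer the question in the introduction.

**Corollary 1.** *The following are equivalent.*

(a) *Every population in $\mathcal P_W\cup\mathcal P_O$ has a root, and all its roots are unbiased.*

(b) *$g$ is affine and $\pi_B$ is unbounded.*

Theorem 2 suggests a remedy for missing roots. For a constant $C>0$, define the *continued links*
$$\pi_B(s)=\operatorname{expit}(s)+\big[\exp\{(s-C)/3\}-1\big]_+^3,\qquad g(s)=\operatorname{expit}(s)+\operatorname{sgn}(s)\,(|s|-C)_+^3. \tag{4}$$
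We keep $\pi_T=\operatorname{expit}$, and we keep $g(s)=s$ for a continuous outcome. These links satisfy Theorem 2(a) and (c)(ii).

A correct logistic model whose linear predictor lies in $[-C,C]$ remains correct under (4), so a large $C$ changes the modeling assumptions very little. What changes is that a misspecified model may now take fitted values outside $[0,1]$. Implied propensity scores outside this interval are familiar from calibration weighting (Chan et al., 2016). Theorem 2 shows that here they must be allowed if a root is always to exist. **Table 1** summarizes the results.

**Table 1.** Properties that hold in every population of the stated class, with a logistic treatment link.

| Selection link | Outcome link | Root exists in $\mathcal P_W$ | Root exists in $\mathcal P_O$ | No biased root in $\mathcal P_W\cup\mathcal P_O$ |
|---|---|---|---|---|
| logistic | identity | yes | no | yes |
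| logistic | logistic | no | no | no |
| continued | identity | yes | yes | yes |
| continued | continued | yes | yes | no |

### 2.4 Extension to other weighting models

One might hope to avoid biased roots for binary outcomes by factorizing $q_t$ differently. Let $(f_1,f_0)$ be any twice continuously differentiable function of $(u_1,u_2)\in\mathbb R^2$ with $f_t>0$, $f_1+f_0<1$ and an everywhere non-singular Jacobian. Define $\psi$, $U$ and $\mathcal P_W$ with this model for $(q_1,q_0)$. We call $f_t$ *single-index* if it depends on $(u_1,u_2)$ only through one fixed linear combination.

**Theorem 3.** *Let $g=\operatorname{expit}$. No population in $\mathcal P_W\cup\mathcal P_O$ has a biased root if and only if $f_1$ or $f_0$ is single-index. If neither is, a biased root occurs in some population in $\mathcal P_W\cap\mathcal P_O$.*

The proof is in Section S1.4. For example, the multinomial logit model for the three states "treated", "control" and "not selected" admits biased roots. The continuation-ratio model $f_1=\operatorname{expit}(u_1)$, $f_0=(1-f_1)\operatorname{expit}(u_2)$ does not.

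## 3 Computation

For binary outcomes, the continued links provide a valid root but do not remove the biased ones. We therefore start from a pilot estimator and change each half of it only when the corresponding equation is violated. Solving each half with the other held at a pilot value follows Ghosh and Tan (2022). Making the smallest correction that meets a tolerance follows Liu et al. (2023).

**Assumption 3.** *The pilot satisfies $\tilde\omega=\bar\omega+o_p(N^{-1/4})$ for a non-random $\bar\omega=(\bar\eta,\bar\mu)$, where $\bar\eta=\eta_0$ in $\mathcal P_W$ and $\bar\mu=\mu_0$ in $\mathcal P_O$.*

Under the continued links, one such pilot solves the conventional equations
$$\sum_i(I_B-I_Ad_A\pi_B)X=0,\qquad \sum_iI_B(T-\pi_T)X=0,\qquad \sum_iI_B1(T=t)(Y-g_t)X=0.$$
Each maximizes a concave criterion whose expectation has a finite, non-degenerate maximum, so the solutions converge at rate $N^{-1/2}$. A LASSO penalty with tuning parameter $o(N^{-1/4})$ may be added to the averaged criteria.

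**Algorithm 1.**

1. **Input:** the pilot $(\tilde\eta,\tilde\mu)$ and a vector $\zeta\in\mathbb R^{2d}$.
2. If $\|\overline O(\tilde\eta,\tilde\mu)\|\le N^{-1/4}$, set $\hat\eta=\tilde\eta$. Otherwise let $\hat\eta$ be a point nearest to $\tilde\eta+\zeta$ in $\{\eta:\|\overline O(\eta,\tilde\mu)\|\le N^{-1/4}\}$.
3. If $\|\overline Q(\tilde\eta,\tilde\mu)\|\le N^{-1/4}$, set $\hat\mu=\tilde\mu$. Otherwise let $\hat\mu$ be a point nearest to $\tilde\mu+\zeta$ in $\{\mu:\|\overline Q(\tilde\eta,\mu)\|\le N^{-1/4}\}$.
4. **Output:** $\hat\theta(\hat\omega)$ and $\hat\sigma^2=N^{-1}\sum_i\{\psi(Z_i;\hat\omega)-\hat\theta(\hat\omega)\}^2$.

If either set is empty, the corresponding pilot is kept. The vector $\zeta$ breaks ties between equally near roots, and it can be drawn from a normal distribution with arbitrarily small variance. Individuals outside both samples have $\psi=0$, so the output uses only observed data and $N$.

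## 4 Asymptotic properties

Throughout this section the population is fixed and $N\to\infty$.

### 4.1 Asymptotic properties of the estimating equation

On compact sets, $\overline U$ converges uniformly to $U$. A solution of the LASSO- or SCAD-penalized equations with tuning parameters at most $\lambda_N$ satisfies $\|\overline U\|_\infty\le\lambda_N$. Suppose that the population has no root and $\lambda_N\to0$. Then any given compact set contains no solution, penalized or not, with probability tending to one.

Choosing a different limiting value does not restore insensitivity to the nuisance parameters. Indeed,
$$\sqrt N\{\hat\theta(\omega+N^{-1/2}a)-\hat\theta(\omega)\}\xrightarrow{p}U(\omega)^\top a,$$
so only at a root can every perturbation of order $N^{-1/2}$ be ignored.

The next theorem shows that biased roots persist in samples and can be far from the truth. A root is *non-singular* if the Jacobian of $U$ is non-singular there.

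**Theorem 4.** *Let $\pi_B=\pi_T=g=\operatorname{expit}$ and let $Y$ be binary.*

(a) *For every $\varepsilon>0$, some population in $\mathcal P_W\cap\mathcal P_O$ has $\theta_0<-1+\varepsilon$ and a non-singular root $\omega^\dagger$ with $E\psi(Z;\omega^\dagger)>1-\varepsilon$.*

(b) *Some population in $\mathcal P_W$ has $\theta_0<-0.2$, a non-singular root $\omega^\dagger$ with $E\psi(Z;\omega^\dagger)>0.9$, and no valid root.*

*In both cases, with probability tending to one, $\overline U$ has an exact zero $\hat\omega^\dagger$, where $\hat\omega^\dagger\xrightarrow{p}\omega^\dagger$ and $\hat\theta(\hat\omega^\dagger)\xrightarrow{p}E\psi(Z;\omega^\dagger)$.*

The proof is in Section S1.5. In part (a), the true root and the biased root each have one non-zero coefficient per model, equal to one. They therefore have the same LASSO or SCAD penalty. In part (b), the equations can be solved, but no root recovers the correctly specified weighting models.

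### 4.2 Asymptotic properties of the DR estimator

**Theorem 5.** *Suppose that Assumption 3 holds and the population has a valid root. With the continued links, the latter is true throughout $\mathcal P_W\cup\mathcal P_O$. For Lebesgue-almost every $\zeta$, the estimator $\hat\omega$ of Algorithm 1 converges in probability to a valid root $\omega^*$, and*
$$\sqrt N\{\hat\theta(\hat\omega)-\theta_0\}=N^{-1/2}\sum_{i=1}^N\{\psi(Z_i;\omega^*)-\theta_0\}+o_p(1).$$
*Moreover, $\hat\sigma^2\xrightarrow{p}\sigma^2=\operatorname{var}\psi(Z;\omega^*)$. If $\sigma^2>0$, then $\sqrt N\{\hat\theta(\hat\omega)-\theta_0\}/\hat\sigma$ converges in distribution to a standard normal variable.*

The proof is in Section S1.6. The theorem allows several roots, biased roots and a singular Jacobian. When all four models are correct, the algorithm keeps the pilot with probability tending to one, so it loses no asymptotic efficiency relative to the conventional DR estimator.

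## 5 Numerical examples

Both examples can be checked by hand. They use logistic selection and treatment links, and sample $B$ is drawn completely at random with $p=0.1$. They also use Lemma S1: in designs of this kind, any root must assign the true parameter to a correctly specified pair of models.

### 5.1 A rare outcome in one arm

Let $g=\operatorname{expit}$ and $X=(1,V)$, with the population below.

| $V$ | $-1$ | $0$ | $1$ |
|---|---|---|---|
| probability | 1/4 | 1/2 | 1/4 |
| $e=\operatorname{expit}(V\log3)$ | 1/4 | 1/2 | 3/4 |
| $m_1$ | 0.01 | 0.01 | 0.01 |
| $m_0$ | 0.1 | 0.4 | 0.1 |

Only the control outcome model is misspecified. The functions orthogonal to $X$ are the multiples of $\chi=(1,-1,1)$. By Lemma S1, a root has $r_t=1$. Equation (3) then gives, for some $\lambda$,
$$\Delta_1-\Delta_0=\lambda\chi,\qquad E(\Delta_1X)=\lambda E(e\chi X)=(0,\lambda/8)^\top.$$
Hence $E(g_1)=0.01$ and $\lambda=-8E(g_1V)$. Since $g_1\ge0$, we have $|\lambda|\le0.08$ and $g_1\le0.04$ at $V=\pm1$.

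Now $g_0=m_0-0.01+g_1+\lambda\chi$. Its value at $V=0$ therefore exceeds both its values at $V=\pm1$ by at least $0.3-0.04-0.16=0.1$. This is impossible because $g_0$ is monotone in $V$. There is no root.

### 5.2 A small subgroup with extreme covariate values

Let $g$ be any link, let $m_1=m_0=g(0)$, and let $X=(1,D,V)$.

| $(D,V)$ | $(0,1)$ | $(0,-1)$ | $(1,5)$ | $(1,-5)$ |
|---|---|---|---|---|
| probability | 25/51 | 25/51 | 1/102 | 1/102 |
| $e$ | 3/4 | 1/4 | 3/4 | 1/4 |

Only the treatment model is misspecified. Here $\chi=(0.1,-0.1,-1,1)$. By Lemma S1, a root has $\mu=\mu_0$, so (2) gives $r_t=1+\kappa_t\chi$. Positivity of $r_t$ forces $|\kappa_t|<1$.

The fitted odds of treatment equal the true odds times $r_0/r_1$. The group $D=0$ therefore requires $\exp(\tau_V)>27/11$, where $\tau_V$ is the coefficient of $V$.

In the group $D=1$, we have $r_t<2$, so $f_t>1/80$. Since $\pi_B<1$, the fitted odds lie between $1/79$ and $79$, which requires $\exp(5\tau_V)<79$. But $(27/11)^5>89$, so again there is no root.

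## 6 Conclusion

Adding a selection model changes the nature of bias-reduced estimation. With one linear predictor per arm, convexity supplies a unique valid root. With a product of selection and treatment probabilities, a root is guaranteed to exist, and all roots to be unbiased, exactly when the outcome link is affine and the selection link is unbounded. These results do not contradict the theorems of Du et al. (2024). They show that the regularity conditions of those theorems are real restrictions on the population.

In practice, one can model the two joint probabilities separately, as in Remark 1. This changes the populations in which the weights are correct. If separate selection and treatment models are preferred, the continued links and Algorithm 1 give valid inference for continuous and binary outcomes.

There are several limitations. The counterexamples show what can happen, not how often it happens, and we report no simulations. Theorem 5 is pointwise and for fixed $d$, and it concerns global solutions of the programs in Algorithm 1, which need not be convex. Finally, for non-affine $g$, Theorem 2(c) gives only a sufficient condition. We have not determined whether every unbounded selection link would do. Corollary 1 does not depend on this.

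# Supplementary materials

## S1 Proof of theorems

Each counterexample specifies a finitely supported law for $X$ and the functions $q_t,m_t$, with $p<1$. It is completed by any finite-variance outcome law with these means and a disjoint sample $A$ with a small constant inclusion probability.

We use three standard facts about the Brouwer degree on a ball (Deimling, 1985, Chapter 1). It is unchanged by a homotopy with no zero on the boundary. It equals $\pm1$ if there is exactly one zero and that zero is non-singular. A non-zero degree implies a zero.

### S1.1 Two lemmas

For the product model and a population in $\mathcal P_W$, direct calculation gives
$$\begin{aligned}\operatorname{sgn}\{\pi_T(r_1-1)+(1-\pi_T)(r_0-1)\}&=\operatorname{sgn}(p/\pi_B-1)=\operatorname{sgn}\{X^\top(\alpha_0-\alpha)\},\\ \operatorname{sgn}(r_1-r_0)&=\operatorname{sgn}(e-\pi_T)=\operatorname{sgn}\{X^\top(\tau_0-\tau)\}.\end{aligned} \tag{S1}$$

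**Lemma S1.** *Consider the product model. Suppose that $X$ takes $d+1$ values and that $E(\chi X)=0$ for a function $\chi$ vanishing at none of them. Then every root has $\eta=\eta_0$ in $\mathcal P_W$, and $\mu=\mu_0$ in $\mathcal P_O$.*

*Proof.* Every function orthogonal to $X$ is a multiple of $\chi$. No linear function of $X$ has the sign pattern of $\chi$ or of $-\chi$, since it is orthogonal to $\chi$.

In $\mathcal P_W$, equation (2) gives $(r_t-1)\dot g_t=\kappa_t\chi$. Suppose that $(\kappa_1,\kappa_0)\ne0$. The first line of (S1) has the sign pattern of $\pm\chi$ if $\kappa_1\kappa_0\ge0$, and the second line has it otherwise. Both are impossible. So $r_1=r_0=1$, and $\eta=\eta_0$.

In $\mathcal P_O$, write the two scalar integrands in (3) as $\lambda\chi$ and $\kappa\chi$. Then
$$(h_1+h_0)r_1\Delta_1=(\kappa+\lambda h_0/h_B)\chi,\qquad (h_1+h_0)r_0\Delta_0=(\kappa-\lambda h_1/h_B)\chi. \tag{S2}$$
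Suppose that $(\kappa,\lambda)\neq0$. Then $\Delta_1$ has the sign pattern of $\pm\chi$ if $\kappa\lambda\ge0$, and $\Delta_0$ has it otherwise. But their signs are those of $X^\top(\beta_0-\beta)$ and $X^\top(\gamma_0-\gamma)$. So $\kappa=\lambda=0$, and $\mu=\mu_0$. ∎

The second lemma produces biased roots. It covers two cases:

- **Case P:** the product model, with $g$ not affine.
- **Case G:** the model of Section 2.4, with $g=\operatorname{expit}$ and neither $f_t$ single-index.

Let $k_t\in\mathbb R^2$ be the gradient of $\log f_t$ at $(u_1,u_2)$. In both cases $k_1$ and $k_0$ are linearly independent at every point, and
$$\text{for each }t,\text{ no fixed non-zero vector is orthogonal to }k_t\text{ everywhere.} \tag{S3}$$
In Case G these are the hypotheses. In Case P, $k_1=(h_B,h_1)^\top$ and $k_0=(h_B,-h_0)^\top$. Neither $h_1$ nor $h_0$ is constant, because $\pi_T$ or $1-\pi_T$ would then be an unbounded exponential. This gives (S3).

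We use the fitted and the true linear predictors themselves as covariates. Let
$$\mathcal X=\{x=(1,u,v):\ u,v\in\mathbb R^4,\ (f_1+f_0)(v_1,v_2)<1\}.$$
At $x$, set $q_t=f_t(v_1,v_2)$, $m_1=g(v_3)$ and $m_0=g(v_4)$. All working models are then correct under any law on $\mathcal X$.

Let $\omega^\dagger$ be the parameter whose linear predictors are the coordinates $u$. At $\omega^\dagger$, the quantity $b$ in (1) is a function of $(u,v)$. Its gradient in $u$ is $\nabla b=(b_1,\dots,b_4)^\top$, where
$$(b_1,b_2)^\top=-r_1\Delta_1k_1+r_0\Delta_0k_0,\qquad b_3=-(r_1-1)\dot g_1,\qquad b_4=(r_0-1)\dot g_0. \tag{S4}$$
For a finitely supported non-negative measure $\nu$ on $\mathcal X$, put $U[\nu]=\int\nabla b\otimes x\,d\nu\in\mathbb R^{36}$. When $\nu$ is the law of $X$, this is $U(\omega^\dagger)$.

**Lemma S2.** *In Cases P and G, the pair $(U[\nu],\int b\,d\nu)$ takes every value in $\mathbb R^{37}$.*

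*Proof.* The values form a convex cone. If this cone is not $\mathbb R^{37}$, it lies in a closed half-space through the origin. There are then an affine map $\xi(u,v)\in\mathbb R^4$ and a constant $c$, not both zero, such that
$$L=\xi^\top\nabla b+cb\ge0\quad\text{on }\mathcal X.$$
We show that $\xi=0$ and $c=0$. The domain of $(u,v)$ is open, so all first derivatives of $L$ vanish wherever $L=0$. Put $\delta=u-v$.

*Step 1.* Where $\delta=0$, both $b$ and $\nabla b$ vanish. Thus $L=0$ and $\nabla^2b\,\xi=0$. There the diagonal $2\times2$ blocks of $\nabla^2b$ are zero, and the upper right block has columns $\dot g_1k_1$ and $-\dot g_0k_0$. So $\nabla^2b$ is non-singular, and $\xi=0$ where $\delta=0$. Since $\xi$ is affine, $\xi=M\delta$ for a constant $4\times4$ matrix $M$.

*Step 2.* On the set $\mathcal X_0=\{\delta_3=\delta_4=0\}$,
$$L=\dot g_1(r_1-1)\ell_1+\dot g_0(r_0-1)\ell_0,$$
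where $\ell_1=-\xi_3$ and $\ell_0=\xi_4$ have the form $\ell_t=a_t\delta_1+a_t'\delta_2$. We claim that both vanish.

In Case P, divide by $|\delta_2|$, let $v_2\to\pm\infty$, and then let $v_1\to-\infty$, so that $r_t\to0$. The two resulting inequalities give $\dot g(u_3)a_1'+\dot g(u_4)a_0'=0$ for all $u_3,u_4$. Since $\dot g$ is positive and not constant, $a_1'=a_0'=0$. Next fix $\delta_2\neq0$, divide by $|\delta_1|$, and let $u_1\to v_1$ from both sides. This gives $\dot g_1(r_1-1)a_1+\dot g_0(r_0-1)a_0=0$ with $r_1,r_0\ne1$. Varying $u_3$ gives $a_1=a_0=0$.

In Case G, let $u_4=v_4\to\infty$ to obtain $(r_1-1)\ell_1\ge0$. If $\ell_1\neq0$, continuity forces $r_1=1$ wherever $\ell_1=0$. Then $f_1$ is single-index, a contradiction. So $\ell_1=0$, and likewise $\ell_0=0$.

Thus the lower left block of $M$ is zero, and $L=0$ on $\mathcal X_0$.

*Step 3.* Let $M_0$ be the upper left block of $M$, and let $\delta_{12}=(\delta_1,\delta_2)^\top$. On $\mathcal X_0$, the equation $\partial L/\partial v_3=0$ reads
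$$\dot g_1\big\{(M_{33}+c)(r_1-1)-r_1k_1^\top M_0\delta_{12}\big\}=M_{43}(r_0-1)\dot g_0.$$
Varying $u_4=v_4$ shows that $M_{43}=0$. Therefore
$$(M_{33}+c)\Big\{1-\frac{f_1(u_1,u_2)}{f_1(v_1,v_2)}\Big\}=k_1^\top M_0\delta_{12}.$$
The right side is affine in $(v_1,v_2)$. In both cases, the domain of $(v_1,v_2)$ contains a full line on which $1/f_1$ is positive and non-constant, and hence not affine. So $M_{33}=-c$ and $k_1^\top M_0=0$.

The derivative in $v_4$ similarly gives $M_{34}=0$, $M_{44}=-c$ and $k_0^\top M_0=0$. Hence $M_0=0$.

*Step 4.* Put $n_j=(M_{1j},M_{2j})^\top$, $\Gamma_1=\Delta_1+\dot g_1\delta_3$ and $\Gamma_0=\Delta_0+\dot g_0\delta_4$. The $\Gamma_t$ are first-order Taylor remainders of $g$, so they are not identically zero. We now have
$$L=c\{(r_1-1)\Gamma_1-(r_0-1)\Gamma_0\}-(r_1\Delta_1k_1-r_0\Delta_0k_0)^\top(n_3\delta_3+n_4\delta_4).$$

In Case P, letting $v_1\to-\infty$ gives $c(\Gamma_0-\Gamma_1)\ge0$. Interchanging $(u_3,v_3)$ and $(u_4,v_4)$ gives equality, so $c=0$. Letting $v_2\to\infty$ now gives $\Delta_1k_1^\top(n_3\delta_3+n_4\delta_4)\le0$. Divide by $|\Delta_1|$ and let $\delta_3\to0$ from both sides to obtain $k_1^\top n_4=0$. Similarly, $v_2\to-\infty$ gives $k_0^\top n_3=0$. By (S3), $n_3=n_4=0$.

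In Case G, let $u_4\to\infty$ with $\delta_4$ fixed, so that $\Delta_0,\Gamma_0\to0$. The limit of $L$ is non-negative and affine in $\delta_4\in\mathbb R$, so $k_1^\top n_4=0$. Similarly $k_0^\top n_3=0$, and (S3) gives $n_3=n_4=0$. Where $\delta_4=0$, we are left with $c(r_1-1)\Gamma_1\ge0$. Since $r_1-1$ takes both signs, $c=0$.

In both cases $M=0$ and $c=0$, a contradiction. ∎

### S1.2 Proof of Theorem 1

Let $g$ be affine. At a root, $E\{(r_t-1)X\}=0$ for both $t$. In $\mathcal P_O$, each $\Delta_t$ is linear in $X$, so the bias (1) is zero.

In $\mathcal P_W$, subtracting the two equations gives $E\{(r_1-r_0)X\}=0$, a weighted form of the balance equation of Imai and Ratkovic (2014). Multiply by $\tau_0-\tau$. By (S1) the integrand is non-negative and vanishes only where $X^\top(\tau_0-\tau)=0$, so $\tau=\tau_0$. Then $r_1-1=p/\pi_B-1$, and multiplying its equation by $\alpha_0-\alpha$ gives $\alpha=\alpha_0$. The bias is again zero.

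Now let $g$ be non-affine. Take a finitely supported measure $\nu_0$ on $\mathcal X$ whose support spans $\mathbb R^9$. By Lemma S2, we can add a measure to it so that the sum $\nu$ has $U[\nu]=0$ and $\int b\,d\nu=1$. After normalization, $\nu$ defines a population in $\mathcal P_W\cap\mathcal P_O$ in which $\omega^\dagger$ is a biased root. ∎

### S1.3 Proof of Theorem 2

**Part (a), existence.** Since $O(\eta_0,\mu)=0$ for all $\mu$, it suffices to solve (3) at $\eta_0$. Subtracting a constant from $g$ and the $m_t$, assume that $g(0)=0$. Put
$$F_1(\mu)=-E\{h_B(\Delta_1-\Delta_0)X\},\qquad F_2(\mu)=-E\{(h_1\Delta_1+h_0\Delta_0)X\}.$$
Choose a constant $K$ with $Kh_B\ge\max(h_1,h_0)$ almost surely. Let $F=(F_2+KF_1,\ F_2-KF_1)$, which has the same zeros as $(F_1,F_2)$. Then
$$F(\mu)^\top\mu=E\big\{(h_1g_1+h_0g_0)(u_3+u_4)+Kh_B(g_1-g_0)(u_3-u_4)\big\}+O(\|\mu\|).$$

The product $(g_1-g_0)(u_3-u_4)$ is always non-negative. If $u_3u_4\ge0$, so are the cross terms $g_1u_4$ and $g_0u_3$. If $u_3u_4<0$, then $(g_1-g_0)(u_3-u_4)\ge|g_1u_4|+|g_0u_3|$. In either case, the integrand is at least $h_1g_1u_3+h_0g_0u_4\ge0$.

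Suppose that $\|\mu\|\to\infty$ with $\mu/\|\mu\|$ convergent. Since $g(\mathbb R)=\mathbb R$ and $E(XX^\top)$ is non-singular, this lower bound divided by $\|\mu\|$ tends to infinity on a set of positive probability. By Fatou's lemma, $F(\mu)^\top\mu>0$ on all large spheres. On such a sphere the linear homotopy from $F$ to the identity has no zero, so $F$ has a zero inside it.

**Part (a), non-existence.** By reflecting and shifting $g$ and $Y$, assume that $\inf g=0$. Since $h_0$ is continuous and non-constant, there are $s_1<s_2<s_3$ with $h_0(s_2)$ strictly between $h_0(s_1)$ and $h_0(s_3)$.

Let $X=(1,V)$, where $V$ takes these three values with $P(V=s_2)=1/2$ and $E(V)=s_2$. Then $\chi=(1,-1,1)$ is orthogonal to $X$. Take $p$ constant, $e=\pi_T(V)$ and $m_1=\varepsilon$. Fix $m_0$ with $m_0(s_2)>m_0(s_1)=m_0(s_3)$.

By Lemma S1, a root has $r_t=1$, and $h_B$ is constant. As in (S2), after absorbing $h_B$ into $\lambda$,
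$$\Delta_1-\Delta_0=\lambda\chi,\qquad (h_1+h_0)\Delta_1=w\chi,\qquad w=\kappa+\lambda h_0.$$
Since $\Delta_1<\varepsilon$, we have $w(s_1),w(s_3)\le K\varepsilon$ and $w(s_2)\ge-K\varepsilon$, with $K$ independent of $\varepsilon$. But $w(s_2)$ is a fixed strict convex combination of $w(s_1)$ and $w(s_3)$. So all three values are $O(\varepsilon)$.

It follows that $\lambda$, $\Delta_1$ and $\Delta_0$ are $O(\varepsilon)$. For small $\varepsilon$, the function $g_0=m_0-\Delta_0$ is then not monotone in $V$, a contradiction.

**Part (b).** Let $X=(1,D,V)$. Give the points $(D,V)=(0,\pm1)$ probability $(1-R^{-2})/2$ each, and the points $(1,\pm R)$ probability $R^{-2}/2$ each. Take $p$ constant, $e=\pi_T(\operatorname{sgn}V)$ and $m_1=m_0=g(0)$. In the order used in Section 5.2, $\chi=(\rho,-\rho,-1,1)$ with $\rho=R/(R^2-1)$.

By Lemma S1, a root has $\mu=\mu_0$. Hence $r_t=1+\kappa_t\chi$ with $|\kappa_t|<1$. Suppose that roots exist along a sequence $R\to\infty$. In the group $D=0$, we have $r_0/r_1\to1$, so $u_2\to\pm1$ at the two points and $\tau_V\to1$.

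In the group $D=1$, we have $r_t<2$. Both $\pi_T$ and $1-\pi_T$ therefore exceed $\min(q_1,q_0)/(2\bar\pi)$, and $u_2$ stays bounded. But the two values of $u_2$ in this group differ by $2R\tau_V\to\infty$. So there is no root for large $R$.

**Part (c).** Since $Q(\eta,\mu_0)=0$ for all $\eta$, it suffices to solve
$$E\{a_t(r_t-1)X\}=0,\qquad t=0,1, \tag{S5}$$
where $a_t$ is $\dot g_t$ at $\mu_0$. In case (i) we may take $a_t=1$.

Deform $(q_t,a_t)$ linearly to the constants $(f_t(0,0),1)$. Along this path, $q_t$ and $a_t$ stay between two positive constants. At its end, the argument of Section S1.2 shows that $\eta=0$ is the only solution. The Jacobian there is $-(k_1,k_0)^\top\otimes E(XX^\top)$, which is non-singular. By homotopy invariance of the degree, it remains to bound the solutions of (S5) uniformly along the path.

*Case (i).* The intercept equations give $E(r_t)=1$. There is a constant $K$ such that $r_0\ge3r_1$ when $u_2>K$ and $r_1\ge3r_0$ when $u_2<-K$. On these two sets, $(r_0-r_1)u_2\ge(r_0+r_1)|u_2|/2$. Since $E\{(r_0-r_1)u_2\}=0$, we obtain
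$$E\{(r_0+r_1)|u_2|\}\le6K. \tag{S6}$$

Suppose that $\|\alpha_n\|\to\infty$ along a sequence of solutions. Pass to a subsequence on which $X^\top\alpha_n/\|\alpha_n\|$ converges uniformly to a non-zero linear function $\ell$. Because $r_1\ge q_1/\pi_B$ and $E(r_1)=1$, Fatou's lemma gives $\ell\ge0$ almost surely. Thus $E(\ell)>0$.

Fix $\varepsilon,R>0$. Since $\pi_B$ is unbounded, $r_1\to0$ uniformly on $\{\ell\ge\varepsilon,\ |u_2|\le R\}$. By (S5) and (S6),
$$E(\ell)=E(r_1\ell)\le\varepsilon+6K\|\ell\|_\infty/R+o(1).$$
This is a contradiction for small $\varepsilon$ and large $R$. So $\alpha$ is bounded, and $r_1$ is bounded away from zero. Now (S6) bounds $E|X^\top\tau|$, and hence $\tau$.

*Case (ii).* Put $\ell_1=-u_1-u_2$ and $\ell_0=-u_1+u_2$. Then $r_t$ lies between two fixed positive multiples of
$$\exp(\ell_t)+\exp\{(\ell_1+\ell_0)/2\}.$$
The intercept equations bound $E(r_t)$. Suppose that $\|\eta_n\|\to\infty$ along a sequence of solutions. On a subsequence, $\ell_t/\|\eta_n\|$ converges uniformly to a linear function $\bar\ell_t$, and the two limits are not both zero. By Fatou's lemma, both are non-positive almost surely.

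Choose $t$ with $\bar\ell_t\neq0$. For each $\varepsilon>0$, both exponentials tend to zero uniformly on $\{\bar\ell_t\le-\varepsilon\}$. Hence $E(a_tr_t|\bar\ell_t|)\to0$. But (S5) equates this to $E(a_t|\bar\ell_t|)$, which is bounded away from zero. This contradiction gives the bound. ∎

### S1.4 Proof of Theorem 3

If neither $f_t$ is single-index, apply Case G of Lemma S2 as in Section S1.2.

Conversely, suppose that one is. After a linear reparametrization of $\eta$, and possibly an exchange of arms, $f_1$ depends only on $u_1$. Since the Jacobian is non-singular, $\partial f_1/\partial u_1$ and $\partial f_0/\partial u_2$ never vanish, so each has a constant sign. A root satisfies $E(b_jX)=0$ for the functions in (S4).

In $\mathcal P_W$, the product $b_3X^\top(\alpha-\alpha_0)$ has a constant sign and vanishes only where $X^\top(\alpha-\alpha_0)=0$. So $\alpha=\alpha_0$. The same argument with $b_4$ then gives $\tau=\tau_0$.

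In $\mathcal P_O$, we have $b_2=r_0\Delta_0\,\partial\log f_0/\partial u_2$, and the same argument gives $\gamma=\gamma_0$. With $\Delta_0=0$, the equation for $b_1$ gives $\beta=\beta_0$. Every root is therefore valid. ∎

### S1.5 Proof of Theorem 4

Here $\mathcal X$ contains every point $(1,u,v)$. Let $H[\nu]=\int\nabla^2b\otimes xx^\top d\nu$, which is the Jacobian of $U$ at $\omega^\dagger$ when $\nu$ is the law of $X$.

Apply Lemma S2 to the coordinate vectors of $\mathbb R^{36}$ and their negatives. This gives a fixed finite set $S$ such that any $y\in\mathbb R^{36}$ equals $U[\nu]$ for a measure on $S$ of mass $O(\|y\|)$. We can thus cancel any small value of $U$ with a comparably small mass.

*A measure with $U=0$ and non-singular $H$.* Let $\nu_0$ put unit mass on five points $(1,u^{(i)},u^{(i)})$, where the $u^{(i)}$ are affinely independent. Then $U[\nu_0]=0$. The $20\times20$ block of $H[\nu_0]$ belonging to the covariates $(1,u)$ is congruent to the block diagonal matrix of the five Hessians $\nabla^2b$. It is non-singular by Step 1 of Lemma S2.

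Add mass $\kappa/(2R^2)$ at each of the eight points where $u=0$, one coordinate of $v$ is $\pm R$, and the others are zero. The function $b$ is affine in each of $p,e,m_1,m_0$, and $\operatorname{expit}(R)+\operatorname{expit}(-R)=1$. The average Hessian over each pair of opposite points is therefore the non-singular matrix $J=\nabla^2b|_{u=v=0}$.

These points contribute $O(1/R)$ to $U$, which we cancel on $S$. As $R\to\infty$, the total $H$ converges to $H[\nu_0]+\kappa J\otimes\Pi$, where $\Pi$ projects onto the coordinates $v$. Taking the Schur complement of the $20\times20$ block shows that this limit is non-singular for large $\kappa$. We thus obtain a fixed measure $\nu_*$ with $U[\nu_*]=0$ and $H[\nu_*]$ non-singular.

*The two populations.* Let $\nu_R$ be a probability measure on at most three points with
$$u=(0,0,R,-R),\qquad v_1=-R,\qquad \|x\|=O(R).$$
Allow arbitrary outcome means in $(0,1)$ at these points. There $r_t$ and $\dot g_t$ are $O\{\exp(-R)\}$. Hence $U[\nu_R]=O\{R\exp(-R)\}$ by (S4), and $E\{\psi(Z;\omega^\dagger)\mid X=x\}\to1$.

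Cancel $U[\nu_R]$ on $S$, and then add $\varepsilon_R\nu_*$ with $\varepsilon_R\to0$. The determinant of the total $H$ is a non-zero polynomial in $\varepsilon_R$, so we can choose $\varepsilon_R$ to make $H$ non-singular. The support then spans $\mathbb R^9$.

After normalization we have a population in which $\omega^\dagger$ is a non-singular root and $E\psi(Z;\omega^\dagger)\to1$. Outside the support of $\nu_R$, it has mass $o(1)$ on a fixed finite set.

For (a), take the single point with $v=(-R,0,-R,R)$, and keep $m_1=g(v_3)$ and $m_0=g(v_4)$. All models are correct, and $\theta_0\to-1$.

For (b), take the three points with $v=(-R,V\log3,0,0)$, $V\in\{-1,0,1\}$. Use the probabilities and outcome means of Section 5.1. The weighting models are correct, and $\theta_0\to-0.24$. The three points are collinear, so the control outcome model is misspecified. A valid root must therefore have $\eta=\eta_0$.

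Suppose that such roots exist along a sequence $R\to\infty$. Consider the components of (3) for the intercept and for $v_2$. Since $r_t=1$ and $|\Delta_t|\le1$, the remaining points contribute $o(1)$ uniformly in $\mu$. On the three points, $h_B\to1$, and the six fitted outcome values converge along a subsequence. Their limits satisfy the equations of Section 5.1, with $g_1\ge0$ and $g_0$ weakly monotone in $V$. That section shows this to be impossible.

*Sample roots.* A non-singular root has degree $\pm1$ on every sufficiently small ball around it. By uniform convergence, $\overline U$ has the same degree there with probability tending to one. This gives zeros $\hat\omega^\dagger\xrightarrow{p}\omega^\dagger$. The uniform law of large numbers gives the limit of $\hat\theta(\hat\omega^\dagger)$. ∎

### S1.6 Proof of Theorem 5

The argument is symmetric in $(\eta,O)$ and $(\mu,Q)$. We may therefore suppose that the population is in $\mathcal P_W$ and that the closed set $\mathcal Z=\{\mu:Q(\eta_0,\mu)=0\}$ is non-empty.

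On compact parameter sets, $\psi$ and $\partial_\omega\psi$ are Lipschitz in $\omega$ with a square-integrable constant. They form Donsker classes (van der Vaart, 1998, Example 19.7). Thus $\overline U-U=O_p(N^{-1/2})$ uniformly on compact sets, and by Assumption 3,
$$\overline Q(\tilde\eta,\mu)-Q(\eta_0,\mu)=o_p(N^{-1/4})\quad\text{uniformly on compact sets of }\mu. \tag{S7}$$
Since $O(\eta_0,\cdot)=0$, we also have $\overline O(\tilde\omega)=o_p(N^{-1/4})$. So $\hat\eta=\tilde\eta$ with probability tending to one.

If $\bar\mu\in\mathcal Z$, then $\overline Q(\tilde\omega)=o_p(N^{-1/4})$. Hence $\hat\mu=\tilde\mu$ with probability tending to one, and we set $\mu^*=\bar\mu$.

If $\bar\mu\notin\mathcal Z$, the pilot fails the check in line 3 with probability tending to one. The function
$$z\mapsto\|z\|^2-\operatorname{dist}(z,\mathcal Z)^2=\sup_{\mu\in\mathcal Z}(2z^\top\mu-\|\mu\|^2)$$
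is finite and convex, and twice any nearest point of $\mathcal Z$ is a subgradient. A convex function is differentiable almost everywhere. So for almost every $\zeta$, there is a unique point $\mu^*\in\mathcal Z$ nearest to $z=\bar\mu+\zeta$.

By (S7), $\mu^*$ is feasible in line 3 with probability tending to one. Therefore $\|\hat\mu-z\|\le\|\mu^*-z\|+o_p(1)$. In particular $\hat\mu$ is bounded in probability, and (S7) gives $Q(\eta_0,\hat\mu)=O_p(N^{-1/4})$. Compactness and the uniqueness of the nearest point now give $\hat\mu\xrightarrow{p}\mu^*$.

In both cases, $\hat\omega\xrightarrow{p}\omega^*=(\eta_0,\mu^*)$, which is a valid root, and $Q(\eta_0,\hat\mu)=O_p(N^{-1/4})$. Since $\operatorname{bias}(\eta_0,\mu)=0$ for every $\mu$, a Taylor expansion in $\eta$ alone gives
$$\operatorname{bias}(\hat\omega)=Q(\eta_0,\hat\mu)^\top(\hat\eta-\eta_0)+O_p(\|\hat\eta-\eta_0\|^2)=o_p(N^{-1/2}).$$
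Stochastic equicontinuity (van der Vaart, 1998, Lemma 19.24) gives
$$\hat\theta(\hat\omega)-\hat\theta(\omega^*)=\operatorname{bias}(\hat\omega)+o_p(N^{-1/2}),$$
which proves the expansion. The uniform law of large numbers for $\psi$ and $\psi^2$ gives $\hat\sigma^2\xrightarrow{p}\sigma^2$. The central limit theorem and Slutsky's lemma complete the proof. ∎
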